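\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{protocol}{tbp}{lop}[section]
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\spare}{\operatorname{spare}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\subpoly}{2^{O(\sqrt{\log n\log\log n})}}

\title{Maximum Cardinality Matchings in General Networks\\
with Almost Linearly Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoepman~\cite{Hoe04} finds a matching of at least half the maximum weight with
two messages per edge. We show that for unit weights the exact optimum costs
little more. We give a Las Vegas protocol that computes a maximum cardinality
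matching of any connected asynchronous network, bipartite or not, with $n$
uniquely identified vertices and $m$ edges, using an expected total of
$m\cdot\subpoly$ messages of $O(\log n)$ bits. Local computation is
unrestricted. In terms of $n$ this improves $O(n^{5/2})$ to $n^{2+o(1)}$,
against a known lower bound of $\Omega(n^2)$. For integer weights up to
$N\le n^{O(1)}$, a maximum weighted matching costs $N$ times as much.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. A
\emph{matching} is a set of pairwise disjoint edges. It is \emph{maximum} if
it has the largest possible size $\nu(G)$, and \emph{maximum weighted} if it
has the largest total weight under given edge weights $w(e)$. We view $G$ as a
communication network, and ask how many short messages it needs to compute
such a matching of itself.

Approximations are cheap. Hoepman~\cite{Hoe04} distributed the greedy
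algorithm of Preis~\cite{Pre99} so that every edge carries at most one message
in each direction, and asked at what cost more accurate algorithms can be
distributed. Huang and Su~\cite{HS23} reach ratio $1-\epsilon$ in
$\mathrm{poly}(1/\epsilon,\log n)$ rounds. Exact solutions have been far more
expensive. Collecting a graph of diameter $D$ at one vertex takes $O(mD)$
messages, and Wu and Loui~\cite{WL90} use $O(n^{5/2})$. Izumi et
al.~\cite{IKY24} need $\tilde O(n)$ synchronous rounds, and hence
$\tilde O(mn)$ messages. Dufoulon et al.~\cite{DPP24} prove that even a
constant ratio requires $\Omega(n^2)$ messages in the worst case, and leave
the message complexity of the exact problem open. For bipartite graphs they
later obtained $\tilde O(n^2)$~\cite{DPP25}.

Sequentially, the $O(m\sqrt n)$ bound of Micali and Vazirani~\cite{MV80} has
been improved to $m^{1+o(1)}$, first for bipartite graphs~\cite{CKL22} and
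recently for all graphs~\cite{Ope26} (see also~\cite{LLZ26}). This gives no
comparable message bound, because a single memory access may cost $D$
messages. Two-party protocols~\cite{BBE22,CJSY26} do not give one either, as
they rely on every transmitted bit being known to all participants.

Here we show that a maximum matching can be computed with $m\cdot\subpoly$
messages in expectation (Theorem~\ref{thm-main}), and a maximum weighted
matching for weights in $\{1,\dots,N\}$, $N\le n^{O(1)}$, with $N$ times as
many (Theorem~\ref{thm-weighted}). We bound the total number of messages, not
the traffic on each edge or the local computation.

The main tool is an incremental flow algorithm in which information seldom
travels far (Section~\ref{sec-flow}). Like~\cite{CKL22} it improves a
logarithmic barrier along cycles. Unlike there, each cluster of the network
offers its parent a few shortcuts backed by reserved capacity, and the barrier
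weight of a shortcut is set by the cost of talking about it.
Section~\ref{sec-match} handles odd cycles. Its framework of bins, rows,
ledgers with graded margins, and local repairs is taken from~\cite{Ope26}. We
rearrange it so that all flow problems are incremental and the other steps are
paid for by distance, and we prove everything we use from it.

\section{A token on a tree}

Links are reliable and asynchronous. Vertices have distinct $O(\log n)$-bit
identifiers and private random bits, and a message has $O(\log n)$ bits. A
vertex may store real numbers and solve optimisation problems exactly. We
first elect a leader and determine $n$ and $m$ with $O(m+n\log n)$
messages~\cite{GHS83}. We may assume that $n$ is large. Put
\[
 h=\lceil\sqrt{\log n/\log\log n}\,\rceil,\qquad
 \beta=\lceil (m+1)^{1/h}\rceil .
\]
Both $\beta$ and $(\log n)^{O(h)}$ are $\subpoly$. The following clustering is
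that of Alon et al.~\cite{AKPW95}.

\begin{lemma}\label{lem-tree}
With $m\beta(\log n)^{O(h)}$ messages one can build a rooted tree $T$ of
connected vertex sets, called \emph{clusters}, with the single vertices on
level $0$ and $V$ on level $h$, in which every cluster is partitioned by its
children. Each cluster $S$ has a \emph{host} vertex, joined to the host of its
parent by a route of at most $R_S$ edges, where the integer $R_S\ge1$ depends
only on the level. Give the tree edge above $S$ cost $R_S$, and let $d$ be
distance in $T$. Then $\sum_{uv\in E}d(u,v)$ and the total cost of $T$ are at
most $m\beta(\log n)^{O(h)}$.
\end{lemma}
\begin{proof}
Contract the clusters of level $i$. In the resulting multigraph grow a ball,
layer by layer, until the number of edges leaving it is at most $1/\beta$
times the number inside. This takes $O(\beta\log m)$ layers. Make the ball a
cluster, remove it, and repeat. Adding a layer takes one traversal of the
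ball, so the level costs $O(m\beta\log m)$ messages.

At most $m/\beta^i$ edges join different clusters of level $i$. So there are
at most $m/\beta^i+1$ such clusters, and only one on level $h$. Their parents
have spanning trees of diameter at most
$R=(c\beta\lceil\log m\rceil)^{i+1}$, for an integer constant $c$. Each host
records its route by sending one message through that spanning tree. An edge
that first lies inside a cluster on level $i+1$ has $d(u,v)\le4R$. Summing
over $i$ gives all bounds.
\end{proof}

From now on a single \emph{token} of $O(\log n)$ words moves over $T$, so
asynchrony plays no role. The \emph{cost} of a computation is the distance the
token travels. Recursion stacks are left at the hosts. When the token leaves
unfinished work at hosts it passes, it returns there by retracing its steps,
each at most once. This at most doubles the cost.

The \emph{mass} of a vertex is $\mu(v)=\sum_{uv\in E}d(u,v)$. Vertex functions
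are extended to sets by summation. A connected set $X$, together with its
neighbours, is spanned by a subtree of $T$ of cost at most $\mu(X)$.

\section{A distributed flow algorithm}\label{sec-flow}

A \emph{client} builds a flow network online. The network has a source $s$,
and its other nodes are placed at vertices of $G$. At the position of the
token the client may add nodes and arcs with integer capacities, and may
\emph{open} or close nodes. An open node has an integer \emph{request}. Our
algorithm, the \emph{pump}, withdraws flow at open nodes in portions
$\delta\le1$. Here $\delta$ is a power of two, which the client may decrease
if it then revisits the open nodes. When the total $y(v)$ withdrawn at $v$
meets the request, the pump closes $v$ and calls the client.

The \emph{size} of the network is its number of nodes and arcs plus the sum of
$d(a,b)$ over the arcs $(a,b)$ not incident with $s$. For a node set
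$X\not\ni s$, let $\capa(X)$ be the capacity entering $X$, and let
$\spare(X)=\capa(X)-y(X)$.

\begin{lemma}\label{lem-pump}
Let $Z$ bound the size and $K$ the number of withdrawals, and let
$0<\eta\le\delta$ throughout. Suppose $Z$, $K$, $1/\eta$ and the capacities
are bounded by a fixed polynomial in $n$. For some $\gamma=(\log n)^{O(h)}$
the following hold.
\begin{enumerate}
\item[(a)] Apart from retracing the client's moves, the pump costs at most
$\gamma(Z+K)$.
\item[(b)] At any time, and within the same cost, the pump can write values on
the arcs that violate the capacity bounds, nonnegativity, and the conditions
``the net inflow of $v$ is at least $y(v)$'' by at most $\eta$ in total. In
particular $\spare(X)\ge-\eta$ for all $X$.
\item[(c)] When the pump is at rest, some $X$ containing all open nodes has
$\spare(X)\le\gamma Z\delta$.
\end{enumerate}
\end{lemma}

Give every node $v$ a \emph{drain}, an arc $(v,s)$ of sufficiently large
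polynomial capacity. Then choose, in this order, a large polynomial $U$, a
small inverse polynomial $\theta$, and a large integer
$\Lambda=\Theta(h\log n)$. Put $\alpha=2^{13}\Lambda^2$ and
$\kappa=(6\alpha)^{-h}/2$. A \emph{scale} is a power of two between
$2^{-\Lambda/2}$ and $2^{\Lambda/2}$. A path is \emph{short} if it has fewer
than $\Lambda$ edges. A multigraph is \emph{sparse} if it has no cycle of at
most $\Lambda$ edges, as in the greedy spanner~\cite{ADD93}.

\paragraph{Links.}
A \emph{link} with ends $a,b$ has two \emph{slacks} $f_{ab},f_{ba}$ and a
\emph{load}. \emph{Pushing} $x$ from $a$ to $b$ subtracts $x$ from $f_{ab}$
and adds it to $f_{ba}$. \emph{Reserving} $x$ subtracts $x$ from both slacks
and adds it to the load. Every arc $(a,b)$ is a \emph{real} link, initially
with $f_{ab}$ equal to the capacity and $f_{ba}=0$. Its flow is the net amount
pushed. It is held by the lowest cluster containing its ends other than $s$.

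\paragraph{Shortcuts.}
The \emph{terminals} of a cluster $S$ are $s$ and the nodes in $S$ that share
an arc with a node placed outside $S$. A \emph{shortcut} of $S$ consists of
two links with positive slacks between the same two terminals. The
\emph{lower} link is held by $S$ and the \emph{upper} link by its parent. Such
a link carries flow $(f_{ba}-f_{ab})/2$ from $a$ to $b$, and its \emph{width}
is $(f_{ab}+f_{ba})/2$ plus its load. The flow, load and width of the shortcut
are the sums over both links. A shortcut is first \emph{active}, with a fixed
scale, and may later be \emph{retired}.

The \emph{inputs} of $S$ are its real links and the upper links of its
children's shortcuts. For each of its shortcuts, $S$ reserves amounts along
paths of inputs between the two ends, adding up to $8$ times the width. These
paths are the \emph{backing} of the shortcut. Whenever we splice paths, we
erase the loops.

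\paragraph{Stock.}
A \emph{layout} is a sparse graph on the terminals of $S$, together with a
path of inputs between the ends of each edge. For each scale $t$ the cluster
keeps a probability distribution on layouts, initially concentrated on the
empty one. An edge of a layout of probability $p$ reserves $32tp$ along its
path. This \emph{stock} is private to $S$. It collects many thin paths until
they can back one wide shortcut, much like a bundle of spanners~\cite{Kou14}.

\paragraph{Potential.}
The potential $\Phi$ is the sum of the following terms:
\begin{itemize}
\item for each slack $f$ of a real link, $f/\theta$ if $f\le\theta$, and
$1+\ln(f/\theta)$ otherwise;
\item for each slack $f$ of an active shortcut of $S$ with scale $t$,
$2\Lambda R_S\ln(f/t)$;
\item for each slack $f$ of a retired shortcut of $S$, $R_S\ln(f/U)$;
\item for each $S$ and each scale, $R_S$ times the expected number of edges in
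the layout.
\end{itemize}
Measuring a barrier term against its value at insertion is an idea of Atkinson
and Vaidya~\cite{AV95}. For a link $e$ let $\lambda_{ab}>0$ be the derivative
of the term of $f_{ab}$. The \emph{length} of $e$ is
$\ell(e)=\lambda_{ab}+\lambda_{ba}$. The \emph{motion} of a step is the sum of
$R_S|\Delta\ln f|$ over all clusters $S$ and all slacks $f$ of shortcuts of
$S$ that exist both before and after it.

The hosts apply the rules of Protocol~\ref{prot-pump} in any order. The pump
is \emph{at rest} when no rule applies.

\begin{protocol}
\begin{description}
\item[Adjust.] A cluster may push a circulation through the links it holds,
add the same real number to both slacks of any of its lower links, and choose
new backings and a new stock. Real slacks must stay at least $-1$. Among all
such changes it makes one that maximises
$\Delta\Phi-\kappa\cdot\text{motion}$, provided this is positive.
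\item[Create.] Suppose every layout of positive probability at scale $t$ has a
short path between terminals $a\ne b$, but the active shortcuts of scale $t$
have none. Remove one such path from each layout. Use their reservations to
back a new active shortcut of scale $t$ from $a$ to $b$, with all four slacks
equal to $2t$.
\item[Retire.] Retire an active shortcut of scale $t$ whose two reference
values are at most $t/4$.
\item[Delete.] Let $e$ be a retired shortcut of $S$. Suppose a path $Q$ of
upper links of other shortcuts of $S$ joins its ends, and
$\load(e)\ell(Q)\le R_S/2$. The parent substitutes $Q$ for $e$ in its
reservations and reports the flow of the upper link, rounded towards zero to a
multiple of $\theta$. Then $S$ pushes the flow of $e$ along the backing, in
proportion to the amounts reserved, frees the backing, and removes $e$.
\item[Withdraw.] If $v$ is open and its drain has $f_{sv}\ge2\delta$, push
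$\delta$ from $s$ to $v$ through the drain and add $\delta$ to $y(v)$.
\end{description}
\caption{The pump.}\label{prot-pump}
\end{protocol}

For each direction of a shortcut the two hosts share a \emph{reference value},
initially $2t$. If a step leaves one of the two slacks for that direction more
than a factor $e^{\kappa}$ away from it, the hosts \emph{balance} at once.
They move slack from the larger to the smaller, without reversing their order,
so that both are within a factor $e^{\kappa/2}$ of a new reference value. This
preserves the flow and the width of the shortcut.

\subsection{Proof of correctness}

\begin{proposition}\label{prop-cost}
Part (a) of Lemma~\ref{lem-pump} holds. There are $O(\Lambda^3Z+K)$ creations,
and the negative real slacks always total $O(\theta(\Lambda^3Z+K))$ in
absolute value.
\end{proposition}
\begin{proof}
On a real link the two slacks and twice the load add up to the capacity. The
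total width of the shortcuts of a cluster is at most one eighth of the total
load of its inputs. By induction over the levels all slacks are polynomially
bounded, and we take $U$ to be such a bound. The maximum in Adjust then exists
by compactness.

A graph on $k$ nodes with at least $2k$ edges has a subgraph of minimum degree
three, and hence a cycle of $O(\log k)$ edges. So a sparse graph has fewer
than $2k$ edges. If $S$ has $k_S$ terminals besides $s$, it therefore has
$O(k_S\Lambda)$ active shortcuts. Since $\sum_Sk_SR_S\le Z$, the positive
terms of $\Phi$ add up to $O(\Lambda^3Z)$.

Consider the change of $\Phi$ in each step, writing $R=R_S$. Adding an arc does
not decrease $\Phi$. Neither does balancing, by concavity. Withdraw loses less
than $1$, as $\theta\le\delta$. Adjust gains at least $\kappa$ times its
motion.

Create adds $8\Lambda R\ln2$ and loses at most $\Lambda R$ from the stock.
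Erasing loops only raises slacks. So Create gains at least $R$ plus its
motion. In Retire all four slacks are at most $t/3$, so each term grows by
$R\,((2\Lambda-1)\ln(t/f)-\ln(U/t))\ge R$, for a gain of at least $4R$.

In Delete, the condition on $Q$ implies that no slack on $Q$ loses more than
half its value. The terms of $Q$ thus lose at most $2\load(e)\ell(Q)\le R$.
The flow of $e$ is at most its width in absolute value, so the slacks on its
backing increase. The removed terms are nonpositive. So Delete gains at least
its motion minus $2R$, and the retirement of $e$ covers the deficit.

It follows that always $\Phi\ge-K$, which gives the bound on the negative
slacks. It also follows that $\kappa$ times the total motion, plus $R_S$ for
each creation, retirement and deletion, is $O(\Lambda^3Z+K)$. Each of these
three steps costs $O(R_S)$. So does a balancing, and it is preceded by motion
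at least $\kappa R_S/2$ on the two slacks concerned since they were last
balanced. Adjust and Withdraw need no other communication. The total cost is
therefore $O(\kappa^{-2}(\Lambda^3Z+K))$, including $O(Z)$ to announce arcs and
terminals. Motion obeys the triangle inequality, so a cluster does not adjust
again until some other step affects it. Hence the pump comes to rest.

Finally, $\Phi\ge-K$ shows that all shortcut slacks are at least
$\exp(-n^{O(1)})$. Balancing needs only relative precision $\Theta(\kappa)$.
So it can use floating point numbers of $O(\log n)$ bits, and both hosts know
the transferred amount exactly.
\end{proof}

With $\theta$ small enough, the bound $-1$ in Adjust is never attained.

\begin{proposition}\label{prop-flow}
At any time there is a flow $\varphi$ on the real links whose net inflow at
each $v\ne s$ is $y(v)$, up to a total error of $\eta/4$, and whose residual
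capacities satisfy $f_{ab}\le r_{ab}\le f_{ab}+2\load(e)$ on every real link
$e$. Part (b) of Lemma~\ref{lem-pump} holds.
\end{proposition}
\begin{proof}
The flows on all links together have net inflow $y(v)$ at $v$. Every step
preserves this, except for an error of at most $2\theta$ per deletion. Now
pass the flow of each shortcut down to its backing, proportionally, starting
at the top of $T$. By induction each link receives at most one eighth of its
load, and each shortcut passes on at most its width. This gives $\varphi$.

To write the flow down, the token does the same, rounding every transmitted
value towards zero to a multiple of $\theta$, and ignores the drains. By
Proposition~\ref{prop-cost} the cost is as claimed, and all errors and
negative slacks together are below $\eta$ if $\theta$ is small enough.
\end{proof}

For the remainder of the proof the pump is at rest. Then no infinitesimal
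change allowed in Adjust has $d\Phi>\kappa\sum\lambda\,|df|$, because this sum
over all slacks bounds the motion. Call a function $\pi$ on nodes
\emph{$\epsilon$-good} on a link $e$ with ends $a,b$ if
\[
 |\pi(b)-\pi(a)-(\lambda_{ab}-\lambda_{ba})|\le\epsilon\,\ell(e).
\]

\begin{proposition}\label{prop-rest}
For every cluster $S$:
\begin{enumerate}
\item[(i)] Some $\pi_S$ is $\kappa$-good on all links held by $S$.
\item[(ii)] If $e$ is a lower link of $S$ and $P$ is a path in its backing,
then $\ell(e)/16\le\ell(P)\le\ell(e)/4$.
\item[(iii)] The four slacks of a shortcut differ by a factor of at most $3$.
\item[(iv)] If a path of inputs of length $D$ joins two terminals, then so
does a path of active shortcuts of length at most $\alpha D$, whether measured
on the lower or on the upper links.
\end{enumerate}
\end{proposition}
\begin{proof}
Pushing around a cycle does not pay, so the arc costs
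$\lambda_{ab}-\lambda_{ba}+\kappa\ell(e)$ have no negative cycle. Shortest
path potentials give (i).

Widening $e$ while reserving $8$ times as much on $P$ does not pay, and
neither does the reverse. So
$|\ell(e)-8\ell(P)|\le\kappa(\ell(e)+8\ell(P))$, which gives (ii). Applying
(i) to the cycle formed by $e$ and $P$ shows that on $e$ we have
$|\lambda_{ab}-\lambda_{ba}|\le(1+\kappa)\ell(P)+\kappa\ell(e)\le\ell(e)/3$.
So the slacks of $e$ differ by a factor of at most $2$, and (iii) follows from
balancing.

By (ii) and induction, all lengths lie between $1/U$ and $n^{O(h)}$. So in
(iv) there is a scale $t$ with $R_S/(128D)<t\le R_S/(64D)$. Suppose a layout
of positive probability at this scale has no short path between the two
terminals. Adding the given path as a new edge, in a small part of that
probability, would pay, since $32tD(1+\kappa)<R_S$. So every such layout has a
short path. As Create does not apply, the active shortcuts of scale $t$ have
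one too. As Retire does not apply, (iii) shows that their slacks are at least
$t/16$. This path has length at most
$\Lambda\cdot64\Lambda R_S/t\le\alpha D$.
\end{proof}

\begin{proposition}\label{prop-load}
The sum of $\load(e)\ell(e)$ over all links is $O(\alpha)^{h+1}Z$.
\end{proposition}
\begin{proof}
Let $\Psi_i$ be the sum over the inputs of the clusters on level $i$, so
$\Psi_h=0$. It equals the sum, over all paths reserved on that level, of
amount times length.

Dropping an edge with path $P$ from a layout does not pay, so
$32t\ell(P)\le2R_S$. The stock of $S$ thus contributes $O(k_S\Lambda R_S)$. By
(ii), the backing of a shortcut contributes at most twice its width times the
length of its lower link. Let $e$ be its upper link. By (iii) the contribution
is $O(\load(e)\ell(e))$, plus $O(\Lambda R_S)$ if the shortcut is active and
$O(R_S)$ if it is retired. In the retired case (ii) and (iv) give a path $Q$
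of active upper links with $\ell(Q)\le\alpha\ell(e)$. As Delete does not
apply, $R_S\le2\alpha\load(e)\ell(e)$. Hence
$\Psi_i\le O(\Lambda^2Z)+O(\alpha)\Psi_{i+1}$.
\end{proof}

\begin{proposition}\label{prop-price}
Some $\pi$ is $\frac12$-good on all real links.
\end{proposition}
\begin{proof}
We define $\pi$ from the top down, starting with $\pi_V$. Suppose it is defined
on the terminals of $S$ and is $\epsilon$-good on the inputs of the parent,
with $\epsilon\ge\kappa$. Corresponding slacks of an upper and a lower link
differ by a factor of at most $e^{2\kappa}$. So by (i) and (iv), the values of
$\pi-\pi_S$ at two terminals differ by at most $(\epsilon+4\kappa)\alpha$
times their distance in the inputs of $S$. Extend $\pi-\pi_S$, with the same
Lipschitz constant, to all terminals of the children of $S$, or to all nodes
of $S$ if it is a leaf. None of the added nodes had a value before. Now $\pi$
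is $6\alpha\epsilon$-good on the inputs of $S$. After $h$ levels the error is
at most $(6\alpha)^h\kappa=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-pump}(c)]
On a real link $f_{ab}\lambda_{ab}\le1$. By Propositions~\ref{prop-flow}
and~\ref{prop-load}, the sum of $\max(r_{ab},0)\lambda_{ab}$ over both
directions of all real links is at most some $\Psi=O(\alpha)^{h+1}Z\le nZ$.
Proposition~\ref{prop-price} gives
\[
 \tfrac12\lambda_{ab}-\tfrac32\lambda_{ba}\le\pi(b)-\pi(a)\le\tfrac32\lambda_{ab}.
\]
A drain carries at most the total capacity leaving $s$, plus one. We choose
its capacity so that $r_{vs}\ge12nZ$, and then $\lambda_{vs}\le1/12$. If $v$
is open, Withdraw does not apply, so $\lambda_{sv}\ge1/(2\delta)$ and
$\pi(v)-\pi(s)\ge1/(8\delta)$.

Take $x$ uniformly from $(0,1/(8\delta))$, and let
$X=\{v:\pi(v)-\pi(s)>x\}$. This set contains all open nodes. The expected
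residual capacity entering it is at most $12\delta\Psi$, and this residual
capacity differs from $\spare(X)$ by less than $\eta\le\delta$.
\end{proof}

\subsection{Exact local flows}

Consider a digraph on vertices of $G$ with $O(1)$ arcs along each edge of $G$,
and integer or infinite capacities. Each vertex has a nonnegative integer
\emph{supply}, and can \emph{absorb} up to an integer amount $b(v)\ge\mu(v)$.
In a \emph{preflow}, the \emph{leftover} of each vertex (supply plus net
inflow minus the amount absorbed) is nonnegative.

\begin{lemma}\label{lem-local}
Suppose the supplies total at most $\Delta\le n^{O(1)}$ and lie in a marked
subtree of $T$ that has cost at most $\Delta$ and contains the token. At cost
$O(\gamma^2\Delta\log n)$ one can find an integral preflow, and the set $Y$ of
vertices reachable in its residual graph from those with positive leftover,
such that every $v\in Y$ absorbs $b(v)$.
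\end{lemma}
\begin{proof}
Start a new pump, with the supplies as arcs from $s$. A vertex becomes an open
node with request $b(v)$ when an arc first reaches it. When its request is met
we add its outgoing arcs, with capacities truncated to $\Delta+4$. At most
$\Delta+\eta$ is ever withdrawn and $b\ge\mu$, so $Z=O(\Delta)$.

Begin with $\delta=1$, and halve $\delta$ whenever the pump comes to rest. At
such a moment take $X$ from Lemma~\ref{lem-pump}(c), and add to it all
vertices not yet reached. No later arc enters $X$, and all later withdrawals
are in $X$. By (b) they total at most $\gamma Z\delta+\eta$. So there are
$O(\gamma Z)$ withdrawals for each value of $\delta$. Stop when the pump is at
rest with $\gamma Z\delta\le1$. Then $\capa(X)\le y(X)+1$, so no truncated arc
enters $X$. All vertices outside $X$ have $y(v)=b(v)$. Hence no preflow absorbs
more than $y(V)+1$.

Next we round bit by bit, following Cohen~\cite{Coh95}. Write the flow down,
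and round it to feasible multiples of $2^{-q}$, with $q=O(\log n)$. Complete it
to a circulation using arcs to $s$ for absorption $y(v)$ and for leftover, and
\emph{correction} arcs from $s$. For small $\eta$ and large $q$, the objective
``absorption minus $\Delta+3$ times correction'' is at least $y(V)-1$. For
$i=q,\dots,1$, the arcs carrying an odd multiple of $2^{-i}$ have even degree
at every node. So they split into closed trails that visit $s$ at most once.
Push $2^{-i}$ along each trail, in a direction that does not lower the
objective. Each bit costs $O(\Delta)$. In the end all corrections are zero, as
otherwise the objective would be at most $-2$.

We now have an integral preflow within $2$ of the maximum. Search depth first
from the leftovers, and augment by one unit on meeting a vertex that can still
absorb. There are at most three searches, and the last one finds $Y$. A search
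continues only from vertices that absorb $b(v)\ge\mu(v)$, so it costs
$O(\Delta)$.
\end{proof}

\section{A distributed matching algorithm}\label{sec-match}

The algorithm consists of \emph{phases}. A phase works on the subgraph $G[S]$
induced by one cluster, of mass $W=\mu(S)$, and tries to enlarge a given
matching by $W/L$ edges. Let $a=\Theta(\log n)$ be a large integer and put
$C=4a+8$. The parameter $L$ is an integer with
$\max_{u,v\in S}d(u,v)\le L=O(CW)$.

\paragraph{State.}
Each vertex is \emph{parked}, is \emph{idle}, is a \emph{row}, or lies in a
\emph{bin}. Rows and vertices in bins are \emph{live}. Idle vertices are
matched in pairs. Parked vertices, matched or not, take no further part in the
phase. A bin is factor-critical: without any one of its vertices it has a
perfect matching. To \emph{dissolve} a bin at $x$ is to compute such a
matching that avoids $x$. Each row is \emph{assigned} along an edge to a bin,
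different rows to different bins. The end of that edge is the \emph{base} of
the bin. The other bins are \emph{free} and have an arbitrary base. Dissolving
all bins at their bases yields the \emph{current matching}.

A phase first extends the given matching greedily to a maximal one. It parks
all vertices of mass more than $L/C$, together with their mates. Of the other
vertices, the matched ones become idle and the unmatched ones become
single-vertex bins.

Let $\Gamma$ be the digraph on the live vertices with an arc from each row to
each neighbour in a bin, and arcs in both directions along each edge inside a
bin. A set is \emph{closed} if no arc leaves it. Put $\sigma(v)=1$ if $v$
became live as a bin, and $\sigma(v)=-1$ if it became live as a row. Every bin
will have total $\sigma$ equal to $1$. So for closed $X$, $\sigma(X)$ is its
number of bins minus its number of rows. We maintain that
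\begin{equation}\label{eq-inv}
 \sigma(X)\ge1\quad\text{for every nonempty closed set }X .
\end{equation}
A closed set with $\sigma(X)=1$ is \emph{tight}. Its \emph{light part} is what
remains after removing a bin of largest mass.

\paragraph{Ledgers.}
We keep nonnegative integral flows $F_0,\dots,F_a$ on $\Gamma$, called
\emph{ledgers}. The \emph{excess} of $v$ in $F_j$ is its net inflow plus
$c_j\mu(v)-L\sigma(v)$, where $c_j=a+1-j$. The positive part of the excess is
the \emph{debt}. For closed $X$,
\begin{equation}\label{eq-excess}
 \text{excess of }X=c_j\mu(X)-L\sigma(X)+\text{flow entering }X .
\end{equation}
All ledgers start at zero, and without debt. We store $F_0$ and the differences
$F_j-F_{j-1}$. The token carries a time stamp for each difference, so it can
discard one at no cost.

A \emph{clock} advances by the cost of every move of the token, except for the
round trips that compute a repair or run a random walk (see below). It also
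advances by $L$ at the start of each join. We shall see that it stays below
$2^a$.

A \emph{repair} takes the least $j\ge1$ such that the clock has reached a new
multiple of $2^{a-j}$ since the previous repair, or since the start of the
phase. It applies Lemma~\ref{lem-local} to the residual graph of $F_{j-1}$, in
which arcs of $\Gamma$ have infinite capacity. The supplies are the debts of
$F_{j-1}$, and $b(v)$ is $\mu(v)$ plus the negative part of the excess. The
marked subtree consists of the edges of $T$ crossed on the clock since the last
repair with index less than $j$, or since the start. The repair sets each of
$F_j,\dots,F_a$ to $F_{j-1}$ plus the preflow, and removes $Y$ from $\Gamma$.

\paragraph{Throttle.}
One pump runs throughout the phase and limits the growth of the live set. It
works on a digraph $\Gamma^*$ from which nothing is ever removed. A vertex gets
a new node whenever it becomes idle, and keeps this node if it becomes a row.
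It also gets a new node whenever it becomes a single-vertex bin. The arcs of
$\Gamma^*$ are all arcs that ever belonged to $\Gamma$, and all arcs that ever
led along an edge from an idle vertex to a vertex in a bin. Nodes that have
never been live have $\sigma=0$.

The pump is given the \emph{reverse} of each arc of $\Gamma^*$, with a huge
polynomial capacity. It is also given an arc of capacity $L$ from $s$ to each
initial bin, and one from $r$ to $v$ in each grow step of
Protocol~\ref{prot-phase}. The node of an idle vertex $r$ with mate $v$ is
opened with request $C(\mu(r)+\mu(v))$, and is closed at the latest when $r$
stops being idle. We call $r$ \emph{paid} once the request is met. We fix
$\eta=\delta=\Theta(1/\gamma)$, with $\delta<1$.

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{while} there are fewer than $W/L$ gains \textbf{do}\\
\>run the throttle until some paid idle vertex $r$ has a neighbour in a bin\\
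\>\textbf{if} it comes to rest and there is no such $r$ \textbf{then} leave the loop \emph{early}\\
\>\emph{grow}: make $r$ a row and its mate $v$ a bin, assign $r$ to $v$,\\
\>\>\>and put flow $L$ on $(r,v)$ in all ledgers\\
\>\textbf{for} each edge $uv$ in turn, if $u$ and $v$ now lie in different bins, \textbf{do}\\
\>\>\textbf{if} \emph{probe}$(u,v)$ returns a set $X$ \textbf{then} \emph{contract} $X$ to one bin
\textbf{else} \emph{join}$(u,v)$\\
dissolve all bins at their bases
\end{tabbing}
\emph{join}$(u,v)$, for $u$ in bin $I$ and $v$ in bin $J$:
\begin{enumerate}
\item Remove $I$ and $J$ from $\Gamma$, dissolve them at $u$ and $v$, and match
$u$ with $v$.
\item Repair. This removes a closed set $Y$. Cancel all assignments to $I$ and
$J$, and those of rows outside $Y$ to bins in $Y$.
\item Assign as many rows of $Y$ as possible, by augmenting paths within $Y$.
The join is a \emph{gain} if all are assigned, and \emph{void} otherwise.
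Dissolve the bins of $Y$. Park the vertices of $Y$ that remain unmatched, and
make the rest of $I\cup J\cup Y$ idle.
\item Assign each unassigned live row by a random walk.
\end{enumerate}
\caption{One phase.}\label{prot-phase}
\end{protocol}

When a vertex changes its role, the token visits all its neighbours. There it
updates $\Gamma$ and $\Gamma^*$, and notes the grow steps that have become
possible. Work for the throttle is postponed until the next iteration.

\paragraph{Probes and walks.}
These take place in a \emph{search graph}. For each bin $I$ it contains a
private copy $T_I$ of the smallest subtree of $T$ spanning $I$, directed towards
the base as in the arrow directory~\cite{DH98}. The base has an arc to the
assigned row, or to a sink $\bot$ if $I$ is free. A row has an arc along each
of its edges to bins, other than the assigned edge. We regard an arc of cost
$k$ as a path of $k$ unit arcs.

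For $B=1,2,4,\dots$, up to the first value $B\ge3L$, \emph{probe}$(u,v)$ runs
the following local cut search, after Chechik et al.~\cite{CHI17}. Search depth
first from $u$ until $\bot$ is reached or $2B+1$ arcs have been scanned. In the
first case let $z=\bot$. Otherwise let $z$ be a lowest node of the search tree
whose subtree contains the tails of more than $B$ scanned arcs. Temporarily
reverse the tree path from $u$ to $z$, and search from $v$. If this search is
complete after at most $B$ arcs and meets neither $z$ nor $\bot$, return the
union of the rows reached and the bins whose trees were reached.

A \emph{random walk}, in the style of~\cite{GKK13}, leaves a row along an arc of
$\Gamma$ chosen in proportion to $F_a$. If the bin it enters is free, the walk
stops. Otherwise it continues from the row assigned to that bin. Following the
last exit from each row gives an augmenting path, along which we shift the
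assignments.

\subsection{Proof of correctness}

\begin{proposition}\label{prop-repair}
After a repair $F_a$ has no debt, and every component $Y'$ of $\Gamma[Y]$ is
closed and has $L\sigma(Y')<a\mu(Y')$. Removing $Y$ increases the total debt of
no ledger. Property~\eqref{eq-inv} holds except during the first two steps of a
join.
\end{proposition}
\begin{proof}
The excess of $v$ in the new $F_j$ is its leftover minus the unused part of
$b(v)$. So it is nonnegative in $Y$ and nonpositive elsewhere. No residual arc
leaves $Y$, so $Y'$ is closed and no flow of $F_j$ enters it. Hence
$F_j,\dots,F_a$ have no debt once $Y$ is removed. Since $Y'$ contains a
positive leftover, \eqref{eq-excess} gives
$L\sigma(Y')<c_j\mu(Y')\le a\mu(Y')$. For $i<j$, \eqref{eq-excess} now shows
that the debt of $Y$ in $F_i$ is at least the flow entering $Y$. This flow
bounds the debt that the removal creates elsewhere.

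When $F_a$ has no debt, \eqref{eq-excess} implies \eqref{eq-inv}. A contraction
only adds arcs, so it preserves \eqref{eq-inv}. After a grow step, a closed set
that contains $r$ also contains $v$ and an older bin, and removing $r$ and $v$
from any closed set leaves a set that was closed before. So this step
preserves \eqref{eq-inv} as well.
\end{proof}

\begin{proposition}\label{prop-probe}
If a probe returns $X$, then $X$ is the unique minimal tight set containing $u$
and $v$. Conversely, let $X$ be a minimal such set. Then its light part $X^-$
is connected, and if $\mu(X^-)\le L$ the probe returns $X$. A probe costs
$O(\mu(X^-))$ if it returns $X$, and $O(L)$ otherwise.
\end{proposition}
\begin{proof}
By \eqref{eq-inv}, every node of the search graph can reach $\bot$. Call a node
set a \emph{trap} if it contains $u$ and $v$ but not $\bot$, and exactly one
arc leaves it. Out-degree is submodular, so traps are closed under
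intersection. Let $Q$ be the smallest trap, if there is one. The rows, trees
and arcs of any tight set containing $u$ and $v$ form a trap.

Suppose the second search succeeds and reaches the set $Q'$. The reversal
lowers the out-degree of a set avoiding $z$ by one if the set contains $u$, and
otherwise leaves it unchanged. So $Q'$ is a trap. Then $Q\subseteq Q'$ avoids
$z$, so no arc leaves $Q$ after the reversal, and $Q'=Q$.

Let $X$ be the set returned. By minimality, every node of $Q$ is reachable
within $Q$ from $u$ or $v$, and the tail of the leaving arc is $u$, $v$, or a
node of in-degree at least two. So this tail lies in some tree $T_I$. Hence all
bins adjacent to a row of $X$ are in $X$, and every bin of $X$ other than $I$
has its row in $X$. So $X$ is closed and $\sigma(X)\le1$. It is therefore
tight, and it lies in every tight set containing $u$ and $v$, because $Q$ lies
in every trap.

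Now let $X$ be a minimal tight set containing $u$ and $v$, and let
$H=X\setminus X^-$. Suppose a component $P$ of $G[X^-]$ contains neither $u$
nor $v$. Both $H\cup P$ and $X\setminus P$ are closed, so \eqref{eq-inv} forces
$\sigma(P)=0$. Then $X\setminus P$ is tight, a contradiction. As $uv$ is an
edge, $X^-$ is connected. In the trap formed by $X$, trim $T_H$ to the subtree
spanning the neighbours of $X^-$ in $H$. The result is still a trap, and at
most $2\mu(X^-)+1$ arcs have their tail in it.

It remains to show that the search succeeds whenever at most $B$ arcs have
their tail in $Q$. We claim $z\notin Q$. If $z\ne\bot$, more than $B$ scanned
arcs have their tail outside $Q$. These tails all lie in the subtree of the
head $x$ of the leaving arc. If $z\in Q$, then the subtree of $z$ cannot lie
within $Q$, so it contains $x$ as a proper descendant. This contradicts the
choice of $z$. So no arc leaves $Q$ after the reversal, and the second search
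succeeds.
\end{proof}

\begin{proposition}\label{prop-bins}
A contracted set $X$ is factor-critical, and contracting it costs
$O(\mu(X^-))$. Dissolving a bin $I$ at any vertex costs $O(\mu(I)\log n)$.
\end{proposition}
\begin{proof}
By \eqref{eq-inv}, any $k\ge1$ rows are adjacent to at least $k+1$ bins. By
Hall's theorem the rows of $X$ can therefore be matched onto all its bins but
any prescribed one. This lets us avoid any vertex in a bin. To avoid a row $r$,
use the edge $uv$, and match the other rows onto the bins not containing $u$ or
$v$. A violation of Hall's condition here would give a tight set containing $u$
and $v$ but not $r$, against minimality.

The new bin keeps the name of $H=X\setminus X^-$. Let $T'$ be the subtree
spanning $X^-$ and its neighbours in $H$, of cost at most $\mu(X^-)$. The new
tree is $T_H\cup T'$. Either the base of $H$ remains the base, or the old and
the new base both lie in $T'$. So only edges of $T'$ need a new direction. The
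vertices of $X^-$ record their old bins, their assignments and the edge $uv$.

A bin $I$ arises from a chain $H_0\subset\dots\subset H_k=I$, where $H_0$ is a
single vertex and each \emph{piece} $H_i\setminus H_{i-1}$ is a light part. The
matchings of the first paragraph are obtained from the recorded assignment by
at most two augmenting searches in the piece, with $H_{i-1}$ treated as one
node. Since the piece is connected, their cost is linear in its mass.

If the vertex to be avoided lies in $H_{i-1}$, the piece is matched within
itself, in a way that does not depend on that vertex. If it lies in the piece,
exactly one neighbour $x'\in H_{i-1}$ of the piece gets matched, and $x'$ must
be avoided next. So the token starts at the prescribed vertex and handles its
piece, then the piece of $x'$, and so on. One tour of $I$ handles the remaining
pieces. The former bins inside a piece are dissolved recursively. They have
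mass at most $\mu(I)/2$, so the recursion has depth $O(\log n)$.
\end{proof}

\begin{proposition}\label{prop-join}
A gain enlarges the current matching by one. A void join preserves its size and
has $\mu(I\cup J\cup Y)>L$. A join runs at most $\sigma(Y)+2$ random walks,
each of expected cost $O(L\log n)$.
\end{proposition}
\begin{proof}
After the removal of $I$ and $J$, any $k$ rows are still adjacent to $k-1$ bins.
So at most one row of $Y$ stays unassigned, and the edge $uv$ makes up for it.
If this happens, Hall's theorem gives a set within $I\cup J\cup Y$ that was
tight and contained $u$ and $v$. The probe failed, so its mass exceeds $L$. The
number of walks follows by counting the bins and rows removed.

Since $F_a$ has no debt, each row sends at least $L$, and each bin $I'$ receives
a total $F(I')\le L-\mu(I')\le Le^{-\mu(I')/L}$. So the probability that a walk
begins with arcs $e_1,\dots,e_t$ into bins $I_1,\dots,I_t$ is at most
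\[
 \prod_i\frac{F_a(e_i)}{L}\le
 \exp\Bigl(-\sum_i\mu(I_i)/L\Bigr)\prod_i\frac{F_a(e_i)}{F(I_i)} .
\]
The arc $e_i$ determines $I_{i-1}$. Hence for fixed $t$ and $I_t$ the last
product sums to at most $1$ over all sequences. If the visited mass reaches the
integer $x$, it does so within $x$ steps. This has probability at most
$xne^{-x/L}$, so the expected visited mass is $O(L\log n)$. The cost of the walk
and of the shift is linear in this mass.
\end{proof}

Let $\Omega$ be the set of nodes of $\Gamma^*$ that have been live but no longer
are. Let $g$ be the number of gains, so $g\le\lceil W/L\rceil$.

\begin{proposition}\label{prop-dead}
After every join $\mu(\Omega)\le8Lg/C=O(W)$. The throttle has size $O(W)$ and
withdraws $O(CW)$ in total. The joins park at most $2g$ vertices.
\end{proposition}
\begin{proof}
The size is $O(W+\mu(\Omega))$, and the requests total $O(C(W+\mu(\Omega)))$.
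So by induction over the joins Lemma~\ref{lem-pump} applies. A set $X$ that is
closed in $\Gamma^*$ and contains the row of a grow step also contains its bin.
Hence $\sigma(X)\ge0$ and $\capa(X)=L\sigma(X)$.

Only closed sets are removed from $\Gamma$, and removed nodes get no new arcs.
So $\Omega$ is closed in $\Gamma^*$. It consists of pairs $(r,v)$ from grow
steps, which have been paid for at $r$, and of $\sigma(\Omega)$ other nodes,
each of mass at most $L/C$. Thus
$C\mu(\Omega)\le y(\Omega)+L\sigma(\Omega)\le2L\sigma(\Omega)+\eta$, and we may
drop $\eta$ by integrality.

By Proposition~\ref{prop-join} there are at most $\mu(\Omega)/L$ void joins. By
Proposition~\ref{prop-repair} the values $\sigma(Y)$ sum to at most
$a\mu(\Omega)/L$. So $L\sigma(\Omega)\le2Lg+(a+2)\mu(\Omega)$, and the first
claim follows as $C=4(a+2)$. A join parks $\sigma(Y)$ vertices, and two more if
it is void. The total is at most $(a+2)\mu(\Omega)/L\le2g$.
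\end{proof}

\begin{proposition}\label{prop-early}
There is a constant $c^*\ge1$ such that a phase that ends early returns a
matching $M$ with $\nu(G[S])-|M|\le c^*CW/L$. If moreover $L>c^*CW$, its last
bins cover exactly the vertices that are missed by some maximum matching of
$G[S]$.
\end{proposition}
\begin{proof}
At the end no edge joins two bins. There was none initially, contracting a
closed set creates none, and those created by a grow step are dealt with at
once. Every idle vertex with a neighbour in a bin is still open. Take $X^*$
from Lemma~\ref{lem-pump}(c). Then $\capa(X^*)=O(CW)$, so no arc of huge
capacity enters $X^*$. Hence $X^*$ is closed in $\Gamma^*$, and it contains
every bin with an idle neighbour. Let $X$ be its live part. Since
$X^*\cap\Omega$ is closed, $\sigma(X)\le\sigma(X^*)=O(CW/L)$.

Let $k$ be the number of free bins and $p$ the number of parked vertices. By
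Proposition~\ref{prop-dead}, $p=O(CW/L)$. The neighbours of a bin outside $X$
are parked vertices and rows outside $X$. Bins have odd size, and outside $X$
they outnumber the rows by $k-\sigma(X)$. So every matching misses at least
$k-\sigma(X)-p$ vertices of these bins, whereas $M$ misses at most $k+p$
vertices in all. This proves the first claim.

For large enough $c^*$, the condition $L>c^*CW$ forces $p=\sigma(X)=0$. Then
every maximum matching misses exactly $k$ vertices, all of them in bins.
Conversely, by \eqref{eq-inv} any bin can be left free, and it can be dissolved
at any vertex.
\end{proof}

\begin{proposition}\label{prop-phase}
A phase has expected cost $W(\log n)^{O(h)}$.
\end{proposition}
\begin{proof}
We first bound the clock, using Proposition~\ref{prop-dead} throughout. The
start of the phase and all changes of role cost $O(W)$, and the throttle costs
$O(\gamma^2CW)$. A node lies in a light part at most once as a row, and
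otherwise only when the mass of its bin at least doubles. So successful probes
and contractions cost $O(W\log n)$, and so does dissolving. There are $O(CW/L)$
joins, so these and the failed probes add $O(CW)$.

In a join the token must also visit $Y$. A component $Y'$ with
$\sigma(Y')\le0$ was not closed before the join, so it is adjacent to $I$ or
$J$. Any other component has $L<a\mu(Y')$ and lies within distance $L$. So the
subtree of $T$ spanning $I\cup J\cup Y$, which the token marks during the
repair, has cost $O(a\mu(I\cup J\cup Y))$. This also covers the at most two
augmenting searches in $Y$, and it sums to $O(aW)$. Thus the clock never
exceeds some $\tau=O(\gamma^2CW)$, and we can choose $a=\Theta(\log n)$ with
$2^a>\tau$.

Consider a repair with index $j$. The ledger $F_{j-1}$ had no debt after the
last repair with a smaller index, or at the start. By the choice of $j$, the
clock has advanced by less than $2^{a-j+1}$ since then. A grow step adds debt
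at most $(a+1)(\mu(r)+\mu(v))$, and we let it advance the clock by at least
$\mu(r)+\mu(v)$. Removing $I$ and $J$ adds at most $2L$, by \eqref{eq-excess}.
Contractions and removals of sets $Y$ add nothing to the total. Debt appears
only at vertices visited on the clock, so it lies in the marked subtree. Hence
Lemma~\ref{lem-local} applies with $\Delta=O(a2^{a-j})$. There are at most
$\tau/2^{a-j}$ repairs with index $j$, so all repairs together cost
$O(a^2\gamma^2\tau\log n)$.

Finally, there are $O(CW/L)$ random walks, of total expected cost
$O(CW\log n)$.
\end{proof}

\begin{theorem}\label{thm-main}
In any connected asynchronous network with distinct $O(\log n)$-bit identifiers
and unrestricted local computation, a Las Vegas protocol computes a maximum
cardinality matching with an expected total of $m\cdot\subpoly$ messages of
$O(\log n)$ bits. Each vertex also learns whether some maximum matching misses
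it.
\end{theorem}
\begin{proof}
We compute a maximum matching of $G[S]$ for all clusters $S$, children first.
Let $S$ have at least two children, and start from the union of their
matchings. Vertices in different children are all at the same distance $L_0$.
So at most $W/L_0$ edges join different children, and the union is within
$W/L_0$ of the maximum.

For $L=L_0,2L_0,4L_0,\dots$, repeat Protocol~\ref{prot-phase} until it ends
early. By Proposition~\ref{prop-early}, each value of $L$ starts within
$2c^*CW/L$ of the maximum. A phase that does not end early gains at least $W/L$
edges, so there are $O(C)$ phases for each $L$. Stop after the first
$L>c^*CW$. By Proposition~\ref{prop-early} the matching is then maximum and the
missed vertices are known, whatever the outcome of the random choices.

The clusters of one level have total mass $\mu(V)$. By
Proposition~\ref{prop-phase} and Lemma~\ref{lem-tree}, the expected total cost
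is $m\beta(\log n)^{O(h)}$. One unit of cost takes $O(\log n)$ messages.
\end{proof}

\subsection{Integer weights}

Weights up to $N$ reduce to $O(N)$ unweighted problems~\cite{HK12,Pet12}, by
way of Edmonds' primal-dual method~\cite{Edm65}. We check that this reduction
can be distributed.

We use the Gallai--Edmonds theorem~\cite{LP86}. Let $D$ be the set of vertices
of a graph that are missed by some maximum matching, and let $A$ be the set of
their neighbours outside $D$. Then the components of $D$ are factor-critical.
Every maximum matching matches all but one vertex within each of them, matches
$A$ into distinct components of $D$, and is perfect on the rest.

\begin{theorem}\label{thm-weighted}
In the model of Theorem~\ref{thm-main}, for edge weights in $\{1,\dots,N\}$ with
$N\le n^{O(1)}$, a Las Vegas protocol computes a maximum weighted matching with
an expected total of $Nm\cdot\subpoly$ messages.
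\end{theorem}
\begin{proof}
Theorem~\ref{thm-main} extends to a graph $H$ obtained from $G$ by contracting
disjoint connected sets and deleting edges. Replace each contracted set by a
spanning tree with every edge subdivided, using $k$ new vertices in all. The
network can simulate each component of the resulting graph $H'$. A matching of
$H$ extends to $H'$ with $k$ more edges. Conversely, if a matching of $H'$
leaves one set along $i\ge1$ edges, then it misses at least $i-1$ of the new
vertices there, and we drop $i-1$ of these edges. So $\nu(H')=\nu(H)+k$, and
maximum matchings carry over. The same argument after deleting one original
vertex shows that the set $D$ carries over.

We keep half-integers $y_v$, and a laminar family of odd sets $X$ with positive
integers $z_X$, such that $y_u+y_v+\sum_{X\ni u,v}z_X\ge w(uv)$ for every edge.
Call the edge \emph{exact} if equality holds. Each $X$, with its maximal proper
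subsets in the family contracted, is factor-critical in the exact edges. Let $H$
be the graph of exact edges with the maximal sets contracted. After $i$ rounds
all $y_v\ge(N-i)/2$, and we have a matching $M$ of $H$ such that every node it
misses contains a vertex with $y_v=(N-i)/2$. Initially all $y_v=N/2$, and $M$
and the family are empty.

In a round, compute a maximum matching of $H$ and the sets $D$ and $A$. Augment
$M$ along the augmenting paths in the symmetric difference, so that it becomes
maximum. Lower $y$ by $\frac12$ throughout $D$ and raise it by $\frac12$
throughout $A$. For each component of $D$ that contains more than one vertex of
$G$, raise $z$ of its vertex set by one, adding the set to the family if
necessary. For each contracted set in $A$, lower $z$ by one. If $z$ becomes
zero, remove the set from the family and extend $M$ perfectly over its parts.

This preserves exactness on $M$, inside the sets and inside the components of
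$D$. The only constraints that tighten belong to inexact edges. They lose
$\frac12$, or $1$ if the edge joins two components of $D$. Every vertex in $D$
is connected by exact edges to a vertex with $y_v=(N-i)/2$. So all values of $y$
in $D$ are congruent modulo $1$, and an edge of the second kind had slack at
least $1$. Hence all invariants are kept.

After $N$ rounds the family has depth at most $N$. Expand it level by level, so
that only vertices with $y_v=0$ stay unmatched. The resulting matching uses
exact edges only, and $(|X|-1)/2$ of them inside each $X$. Its weight is
therefore $\sum_vy_v+\sum_Xz_X(|X|-1)/2$, which bounds the weight of every
matching. Each round and each level of expansion takes $O(1)$ traversals of
$G$, and applications of Theorem~\ref{thm-main} to graphs with $O(m)$ edges in
total.
\end{proof}

\section{Conclusions}

With unrestricted local computation, an arbitrary connected network can compute
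an exact maximum cardinality matching with an expected average of $n^{o(1)}$
short messages per edge. The same holds for maximum weighted matchings with
integer weights up to $n^{o(1)}$. On dense graphs this is optimal up to a factor
$n^{o(1)}$, by~\cite{DPP24}.

We do not know whether the factor $N$ can be replaced by $\log N$, or whether
the bound can be made to hold on every single edge, as it does for the greedy
protocol. Our protocol is sequential, so its time bound is no better than its
message bound. Its only use of randomness is in the walks that reassign rows,
and a deterministic replacement for these would make the whole protocol
deterministic.

\end{document}
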